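# A Necessary and Sufficient Cut Condition for Distributed Continuous-Time Optimization with Time-Varying Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of single integrators that must follow the minimizer of a sum of private time-varying costs under private time-varying convex constraints. Sun and Ren proposed a sliding-mode, log-barrier controller for this task, with a convergence theorem for fixed connected graphs. We show that their gain condition excludes every problem whose constraints keep affecting the minimizer, and we replace it by an exact condition. Given a large enough gradient gain, the controller tracks every uniformly strictly feasible problem with zero error if and only if the link gain accumulated across every cut, over windows of any fixed length, tends to infinity. The graph may be disconnected at every instant, and for bounded constraint sets no deterministic causal algorithm can work with less connectivity. On connected switching graphs, the worst-case error under a constant gain $\beta$ has exact order $\beta^{-1/2}$. If the distinct active constraints are uniformly independent, a constant gain gives finite-time consensus and exponential tracking.

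## I. Introduction

In robot teams, power networks and sensor networks, agents with private costs and private restrictions often need to agree on one decision. When the data drift, the best decision is a trajectory, which has to be followed in real time through local interaction [1].

For unconstrained problems, Rahili and Ren [2] obtained zero tracking error by combining signum coupling with Hessian-based prediction. Later work added adaptive gains [3], event-triggered communication for identical Hessians [4], and switching graphs handled through fixed-time consensus [5]. Inequality constraints were treated centrally in [6] with a barrier that steepens over time. For coupled linear constraints on connected graphs, [7] proves finite-time convergence under linear independence and slow variation, and [8] proves convergence to a neighborhood under rank conditions.

The closest work is that of Sun and Ren [9]. Their controller is memoryless, senses only the signs of relative states, and handles private nonlinear constraints by log-barriers. The design was extended to equality constraints in [10] and to disturbances in [11]. The theorem of [9] assumes a fixed connected graph and a constant gain that dominates the Hessians of the penalized costs. These Hessians are unbounded whenever a constraint keeps affecting the minimizer (Remark 2). This is more than a gap in the analysis: on a scalar problem with two agents, every constant gain fails (Example 2).

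This paper determines when that controller works, allowing each link an arbitrary time-varying gain.

- Theorem 1 gives a necessary and sufficient condition for zero error, on gains and topology together. It requires no dwell time, no instantaneous connectivity, and no constraint qualification beyond a uniform Slater condition.
- Theorem 2 shows, for bounded constraint sets, that the controller succeeds on every switching graph on which any deterministic causal algorithm succeeds. The gains need no information about the problem.
- Theorem 3 treats connected graphs. It gives the sharp error bound $O(\beta^{-1/2})$, and exponential tracking with a constant gain when the distinct active constraints are uniformly independent.

We know of no earlier necessary and sufficient condition for this problem, and of no earlier zero-error result for it on graphs that are never connected.

Several ideas come from elsewhere. The sum of Bregman divergences used below is the Lyapunov function of Lu and Tang [12] for static problems; see [13] for the dual viewpoint on switching networks. Integrated link weights appear in consensus theory [14], and minimum cuts in a sufficient gain condition for average tracking [15]. Example 3 exploits the loss of Lipschitz stability under dependent constraints, a phenomenon known from [16].

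## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the 1-norm. The operators $\nabla$ and $\nabla^2$ act on the state, and $\partial_t$ is the partial derivative in time. The signum $\operatorname{sgn}$ acts componentwise. So does its set-valued version $\operatorname{SGN}$, which equals $[-1,1]$ at $0$.

### B. Graph Theory

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. A *gain pattern* is a family of measurable, locally bounded functions $\beta_{ij}=\beta_{ji}:[0,\infty)\to[0,\infty)$. An absent link has gain zero. A *cut* is a nonempty proper subset $S\subset\mathcal V$. Put
$$\beta_S(t)=\sum_{i\in S,\ j\notin S}\beta_{ij}(t),\qquad \beta_{\min}(t)=\min_S\beta_S(t).$$
The time that every cut eventually needs to accumulate one unit of gain is
$$\tau^*=\inf\Big\{\tau>0:\int_t^{t+\tau}\beta_S\ge1\ \text{ for all cuts $S$ and all large $t$}\Big\}\in[0,\infty].$$
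By splitting a window into many pieces, one sees that $\tau^*=0$ is equivalent to the *cut condition*
$$\lim_{t\to\infty}\int_t^{t+\tau}\beta_S(s)\,ds=\infty\quad\text{for every cut $S$ and every }\tau>0.\tag{1}$$

### C. Nonsmooth Analysis

Solutions of discontinuous equations are taken in the sense of Filippov. We use two facts from [17, §7]. If the right side is measurable and locally bounded on an open set, a solution starts from every point of that set. Every solution can be continued until its graph leaves any given compact subset. Uniqueness is not needed, since our statements concern all solutions. Differential relations hold for almost every $t$.

## III. Main Results

Agent $i$ obeys $\dot x_i=u_i$ in $\mathbb R^m$. It alone knows a cost $f_i$ and constraints $g_{ij}$, $1\le j\le q_i$, where $q_i=0$ is allowed. These functions and their gradients are continuously differentiable in $(y,t)$. With $F=\sum_if_i$, the target is
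$$y^*(t)=\operatorname{argmin}\{F(y,t):\ g_{ij}(y,t)\le0\ \text{ for all }i,j\}.$$
Define
$$e(t)=\max_i\|x_i(t)-y^*(t)\|,\qquad e_\infty=\limsup_{t\to\infty}e(t).$$

**Assumption 1.** There is $\mu>0$ with $\nabla^2f_i\succeq\mu I$ for all $i$, and every $g_{ij}(\cdot,t)$ is convex.

**Assumption 2.** There are $\delta,r_0>0$ such that, for each $t$, some point $y_s(t)$ with $\|y_s(t)\|\le r_0$ satisfies $g_{ij}(y_s(t),t)\le-\delta$ for all $i,j$.

### A. Distributed Algorithm Design

Fix $\rho(t)=a_1e^{a_2t}$ with $a_1,a_2>0$. On the set $D_i(t)=\{y:\rho(t)g_{ij}(y,t)<1\text{ for all }j\}$, define
$$\lambda_{ij}(y,t)=\frac1{1-\rho g_{ij}(y,t)},\qquad L_i(y,t)=f_i(y,t)+\frac1\rho\sum_j\log\lambda_{ij}(y,t).$$
The controller is
$$u_i=-[\nabla^2L_i(x_i,t)]^{-1}\Big[\sum_j\beta_{ij}(t)\operatorname{sgn}(x_i-x_j)+\kappa(t)\nabla L_i(x_i,t)+\partial_t\nabla L_i(x_i,t)\Big].\tag{2}$$
The *gradient gain* $\kappa$ is continuous, with $\inf\kappa>0$. Initial states are always assumed to satisfy $x_i(0)\in D_i(0)$.

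Note that $\lambda_{ij}g_{ij}=(\lambda_{ij}-1)/\rho\ge-1/\rho$. Differentiation gives
$$\nabla L_i=\nabla f_i+\sum_j\lambda_{ij}\nabla g_{ij},\qquad \nabla^2L_i\succeq\mu I+\rho\sum_j\lambda_{ij}^2\nabla g_{ij}\nabla g_{ij}^T,\tag{3}$$
$$\partial_tL_i=\partial_tf_i+\sum_j\lambda_{ij}\,\partial_tg_{ij}+\frac{a_2}\rho\sum_j(\lambda_{ij}-1-\log\lambda_{ij}).\tag{4}$$

**Remark 1.** For $\kappa\equiv1$ and one constant gain on the links of a fixed connected graph, (2) is exactly the controller of [9]. Only the gains have been generalized. The agents still keep no internal state and exchange no auxiliary variable.

### B. Convergence Analysis

**Assumption 3.** The functions $\nabla f_i$, $\nabla g_{ij}$, $\partial_t\nabla f_i$ and $\partial_tg_{ij}$ are bounded on $B\times[0,\infty)$ for every bounded set $B$.

The bounds on the time derivatives are assumed in [9], and those on the gradients are used in its proof. Assumption 2 is a uniform form of Slater's condition. It bounds the optimal multipliers, whose growth must also be limited for the last step of the proof in [9].

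The next assumption is used only in Lemma 5 and Theorem 3(ii). Let $g^1,\dots,g^N$ be the distinct functions among the $g_{ij}$, so that a constraint shared by several agents is counted once.

**Assumption 4.** The functions $\nabla^2f_i$, $\nabla^2g^k$ and $\partial_t\nabla g^k$ are also bounded on every such $B\times[0,\infty)$. There is $\sigma>0$ such that, with $J(t)=\{k:g^k(y^*(t),t)\ge-\sigma\}$,
$$\Big\|\sum_{k\in J(t)}v_k\nabla g^k(y^*(t),t)\Big\|\ge\sigma\|v\|\quad\text{for all $t$ and all }v\in\mathbb R^{J(t)}.$$

The active set may change, and strict complementarity is not required.

Write $z_i=\nabla L_i(x_i,t)$ and $p=\sum_iz_i$. The letter $C$ denotes positive constants that may change from line to line. They depend only on $n,m,q_i,a_1,a_2$, the constants and bounds in the assumptions, and upper bounds on $|g_{ij}(0,0)|$ and $\|z_i(0)\|$. They never depend on $t$ or on the gain pattern. They may depend on $\kappa$ only in Theorems 1 and 3, where $\kappa$ is constant. Assumptions 1–3 hold throughout.

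**Lemma 1.** Every solution extends to $[0,\infty)$, keeps $x_i(t)\in D_i(t)$, and satisfies
$$\dot z_i=-\kappa z_i-\sum_j\beta_{ij}s_{ij},\qquad s_{ij}=-s_{ji}\in\operatorname{SGN}(x_i-x_j).\tag{5}$$
In particular, $p(t)=p(0)\exp(-\int_0^t\kappa)$.

*Proof.* See Appendix I.

Let $\tilde y(t)$ minimize $\sum_iL_i(y,t)-p(t)^Ty$ over $\bigcap_iD_i(t)$. This set contains $y_s(t)$, and the function is strongly convex and blows up at the boundary. Hence $\tilde y$ exists and is unique. It is $C^1$ by the implicit function theorem.

Put $\tilde z_i=\nabla L_i(\tilde y,t)$, so that $\sum_i\tilde z_i=p$. Put $\tilde\lambda_{ij}=\lambda_{ij}(\tilde y,t)$, and from now on let $\lambda_{ij}$ without arguments mean $\lambda_{ij}(x_i,t)$. Define
$$W=\sum_i\big[L_i(\tilde y,t)-L_i(x_i,t)-z_i^T(\tilde y-x_i)\big],\qquad d=\max_{i,j}\|x_i-x_j\|,$$
$$Q=\sum_{i<j}\beta_{ij}\|x_i-x_j\|_1,\qquad R=\sum_i\big[\partial_tL_i(\tilde y,t)-\partial_tL_i(x_i,t)\big].$$

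Lemma 2 supplies bounds that survive the steepening of the barrier. Lemma 3 is an energy balance in which no Hessian appears. Lemma 4 is the main step: it turns gain accumulated across cuts into a decrease of $W$. Lemma 5 sharpens the bounds under Assumption 4.

**Lemma 2.**

(a) The quantities $y^*$, $\tilde y$, $\tilde\lambda_{ij}$ and $\tilde z_i$ are bounded by $C$, and $\|\tilde y-y^*\|\le C(\|p\|+\rho^{-1/2})$.

(b) Whenever $\max_i\|x_i\|\le M$, we have $\lambda_{ij}+\|z_i\|+|R|\le C_M(1+W)$, where $C_M$ also depends on $M$.

*Proof.* See Appendix II.

**Lemma 3.** There is a constant $C_1$ such that
$$\frac\mu2\sum_i\|x_i-\tilde y\|^2\le W\le d\sum_i\|z_i-\tilde z_i\|,\tag{6}$$
$$\dot W=-Q-\kappa\sum_iz_i^T(x_i-\tilde y)+R\ \le\ -Q-\kappa(W-C_1)+R.\tag{7}$$

*Proof.* See Appendix III.

Together, these lemmas give
$$e\le C\big(\sqrt W+\|p\|+\rho^{-1/2}\big).\tag{8}$$
For any level $\bar W$, they also give, with $C$ depending on $\bar W$,
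$$W\le\bar W\quad\Longrightarrow\quad\|x_i\|+\lambda_{ij}+\|z_i\|+|R|\le C\ \text{ and }\ W\le Cd.\tag{9}$$

**Lemma 4.** Let $\gamma=3^{-n}$, and suppose that $W\le\bar W$ for all $t$. Let $t_k\uparrow\infty$ satisfy $\int_{t_k}^{t_{k+1}}\beta_S\ge1$ for every $k$ and every cut $S$. Then, with $C$ depending on $\bar W$,
$$\limsup_{t\to\infty}W(t)\le C\Big(\limsup_{k\to\infty}\int_{t_k}^{t_{k+1}}(1+\kappa)\Big)^{\gamma}.$$

*Proof.* See Appendix IV.

**Lemma 5.** Suppose that Assumption 4 also holds, and fix $\bar W$. There are $r_1,C>0$ with the following property. Whenever $W\le\bar W$ and the points $x_1,\dots,x_n,\tilde y$ lie within $r_1$ of $y^*$,
$$\max_i\|x_i-\tilde y\|+|R|\le Cd,\qquad W\le C\rho d^2.$$

*Proof.* See Appendix V.

**Theorem 1.**

(i) For every problem satisfying Assumptions 1–3 and every initial state, there is $\kappa_0$, independent of the gain pattern, such that for constant $\kappa\ge\kappa_0$ all solutions satisfy
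$$e_\infty\le C\min\{\tau^*,1\}^{\gamma/2}.$$

(ii) Let a gain pattern and $\tau\in(0,1]$ with $\tau<\tau^*$ be given. There is a scalar problem, satisfying Assumptions 1–3 with constants independent of the pattern and of $\tau$, on which $e_\infty\ge\sin(\tau/2)$ for every $\kappa$, every $a_1,a_2$ and every solution.

Thus (2), with $\kappa$ large enough, has zero asymptotic error on every problem satisfying Assumptions 1–3 if and only if the cut condition (1) holds.

*Proof.* (i) Let $\bar W=W(0)+C_1+2$, which does not depend on $\kappa$. Let $\kappa_0$ be the bound on $|R|$ given by (9). On the band $\bar W-1\le W\le\bar W$, (7) yields $\dot W\le-\kappa+\kappa_0\le0$. Hence $W\le\bar W$ for all $t$.

If $\tau^*\ge1$, the claim now follows from (8). Otherwise take $\tau\in(\tau^*,1)$, and apply Lemma 4 with $t_k=T+k\tau$ and $T$ large. By (8), $e_\infty\le C\tau^{\gamma/2}$. Let $\tau\downarrow\tau^*$.

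(ii) There are finitely many cuts and $\tau<\tau^*$. So there are a cut $S$ and times $t_k\to\infty$, with $t_{k+1}-t_k\ge2\pi$, such that
$$\int_{t_k-\tau/2}^{t_k+\tau/2}\beta_S\le1.\tag{10}$$
Number the agents so that $1\in S$ and $2\notin S$. Let $b(t)=\sin(t-t_k)$ on each interval $[t_k-\pi/2,\,t_k+3\pi/2]$, and let $b=-1$ elsewhere. Then $b$ is $C^1$ and $|b|,|\dot b|\le1$. Take
$$f_i=\tfrac12(y+2)^2\ \ (i\in\mathcal V),\qquad g_{11}=b(t)-y,\qquad g_{21}=-b(t)-y,\tag{11}$$
with no other constraints. The assumptions hold with $\mu=\delta=1$ and $y_s=2$, and $y^*=|b|$.

Suppose that $e_\infty<\sin(\tau/2)$. For large $k$, all states are then positive at both times $t_k\pm\tau/2$. Let $Z=\sum_{i\in S}z_i$.

At time $t_k-\tau/2$ we have $g_{11}(x_1)<0$, so $\lambda_{11}<1$ and $z_1=x_1+2-\lambda_{11}>0$. The other members of $S$ have $z_i=x_i+2>0$. Hence $Z(t_k-\tau/2)>0$. Links inside $S$ cancel in (5), so $\dot Z\ge-\kappa Z-\beta_S$. By (10),
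$$Z(t_k+\tau/2)\ge-1.$$

At time $t_k+\tau/2$ we have $g_{21}(x_2)\le-\sin(\tau/2)$, so $\lambda_{21}\to0$ as $k\to\infty$. Hence $\sum_{i\notin S}z_i\ge2-o(1)$. Since $p\to0$, it follows that $Z(t_k+\tau/2)\le-2+o(1)$, a contradiction. ∎

We next compare (2) with arbitrary algorithms. Let $\mathcal G(t)$ be an undirected graph with adjacency entries $a_{ij}(t)\in\{0,1\}$. Assume that it is right-continuous and switches finitely often in each bounded interval.

Call a deterministic algorithm *causal and distributed* if it has the following property. Whenever no link crosses a cut $S$ during $[t',t]$, the states in $S$ at time $t$ are determined by the initial states, the graph process, all problem data up to time $t'$, and the data of $S$ up to time $t$. Memory and message sizes are unrestricted.

Let $\mathcal P$ be the class of problems that satisfy Assumptions 1–3 and whose local feasible sets $\{y:g_{ij}(y,t)\le0\text{ for all }j\}$ are bounded uniformly in $t$.

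**Theorem 2.** Consider the condition

(C) for every $\tau>0$, the union of the graphs $\mathcal G(s)$ over $s\in[t,t+\tau)$ is connected for all large $t$.

(i) If (C) holds, there are functions $\beta(t)$ and $\kappa(t)$, depending only on $\mathcal G(\cdot)$, such that (2) with $\beta_{ij}=\beta a_{ij}$ gives $e_\infty=0$ for every problem in $\mathcal P$ and every initial state.

(ii) If (C) fails, no causal and distributed algorithm gives $e_\infty=0$ on all of $\mathcal P$.

*Proof.* (i) Choose $T_l\uparrow\infty$ such that the union over $[t,t+1/l)$ is connected for all $t\ge T_l$. Put $t_0=T_1$, and put $t_{k+1}=t_k+1/l$ when $t_k\in[T_l,T_{l+1})$. Then $t_k\to\infty$, and the lengths $\ell_k=t_{k+1}-t_k$ are nonincreasing and tend to $0$.

Every cut is crossed for a positive amount of time in $[t_k,t_{k+1})$. A large enough constant value of $\beta$ on that interval therefore gives $\int_{t_k}^{t_{k+1}}\beta_S\ge1$ for all $S$. Put $\beta=1$ before $t_0$. Let $\kappa$ be piecewise linear with $\kappa(t_{k+1})=\ell_k^{-1/2}$, and constant before $t_1$. Then $\kappa\to\infty$ and
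$$\int_{t_k}^{t_{k+1}}(1+\kappa)\le\ell_k+\sqrt{\ell_k}\to0.$$

It remains to bound $W$. Let $\theta=\delta/(\delta+1/a_1)$. If $y\in D_i(t)$, then $y_s+\theta(y-y_s)$ is feasible for agent $i$, by convexity. So the sets $D_i(t)$ lie in a fixed ball, of radius $M$ say. Lemma 2(b) and (7) give
$$\dot W\le-\kappa(W-C_1)+C_M(1+W).$$
The right side is nonpositive once $\kappa\ge2C_M$ and $W\ge2C_1+1$. Hence $W$ is bounded, and Lemma 4 with (8) gives $e_\infty=0$.

(ii) There are $\tau\in(0,1]$, a cut $S$, and infinitely many disjoint windows $[t_k,t_k+\tau)$ in which no link crosses $S$. Let $1\in S$ and $2\notin S$. Put $b(t)=\epsilon_k\tau\sin^2(\pi(t-t_k)/\tau)$ on the $k$th window, where $\epsilon_k=\pm1$, and put $b=0$ elsewhere. Take $f_2=\frac12(y-nb)^2$, $f_i=\frac12y^2$ for $i\ne2$, and $g_{i1}=y^2-4$ for all $i$. This problem lies in $\mathcal P$, and $y^*=b$.

The value $x_1(t_k+\tau/2)$ does not depend on $\epsilon_k,\epsilon_{k+1},\dots$. Choose the signs inductively so that $\epsilon_kx_1(t_k+\tau/2)\le0$. Then $e_\infty\ge\tau$. ∎

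When the graph is connected at all times, every constant $\kappa>0$ is allowed, including the value $\kappa=1$ of [9].

**Theorem 3.** Fix a problem satisfying Assumptions 1–3, an initial state, and a constant $\kappa>0$.

(i) There is $\beta_0$ such that, if $\beta_{\min}(t)\ge\beta_0$ for all $t$, then
$$e(t)\le C\Big[\big(\inf_{[t-1,t]}\beta_{\min}\big)^{-1/2}+\rho(t)^{-1/2}+e^{-\kappa t}\Big],\qquad t\ge1.$$
The exponent $1/2$ of the gain cannot be increased.

(ii) If Assumption 4 also holds, there is a constant $\beta_1$ with the following property. If $\beta_{\min}(t)\ge\beta_1$ for all $t$, then after a finite time $x_1=\dots=x_n$ and
$$e(t)\le C\big(e^{-a_2t/2}+e^{-\kappa t}\big).$$

*Proof.* For real numbers $\xi_1,\dots,\xi_n$,
$$\sum_{i<j}\beta_{ij}|\xi_i-\xi_j|=\int_{\min\xi_i}^{\max\xi_i}\beta_{\{i:\,\xi_i>\theta\}}\,d\theta\ge\beta_{\min}(\max_i\xi_i-\min_i\xi_i).$$
Summing over the coordinates of the states gives $Q\ge\beta_{\min}d$.

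(i) Let $\bar W=W(0)+2$. By (7) and (9), there is $C_2$ such that
$$\dot W\le-\beta_{\min}W/C_2+C_2\quad\text{whenever }W\le\bar W.$$
With $\beta_0=C_2^2$, the right side is nonpositive for $1\le W\le\bar W$, so $W\le\bar W$ for all $t$. Let $\underline\beta=\inf_{[t-1,t]}\beta_{\min}$. Integration over $[t-1,t]$ gives
$$W(t)\le\bar We^{-\underline\beta/C_2}+C_2^2/\underline\beta\le C/\underline\beta.$$
Now apply (8). Sharpness is proved in Example 3.

(ii) By part (i) and Lemma 2(a), if $\beta_1\ge\beta_0$ is large enough, Lemma 5 applies at all large times. The equality in (7) then gives $\dot W\le-(\beta_{\min}-C)d$. Increase $\beta_1$ if necessary, and use $W\le Cd$ and $W\le C\rho d^2$, to obtain
$$\frac{d}{dt}(\rho W)\le-(\beta_{\min}-C)\rho d\le-\rho d\le-\frac1C\sqrt{\rho W}.$$
So $W$ vanishes from some finite time on. From then on all $x_i$ equal $\tilde y$ by (6), and (8) gives the rate. ∎

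**Remark 2.** Condition (13) of [9] requires a constant gain to exceed a positive multiple of $\|\nabla^2L_i(x_i(t),t)\|$ along the trajectory. These Hessians must then be bounded. By (3), $\lambda_{ij}\|\nabla g_{ij}(x_i,t)\|=O(\rho^{-1/2})$. Since $p\to0$, it follows that $\sum_i\nabla f_i(x_i,t)\to0$.

Let $\hat y(t)$ be the *unconstrained* minimizer of $F$, which is bounded under Assumptions 1 and 3. If $e(t)\to0$, then
$$\mu\sum_i\|x_i-\hat y\|^2\le\sum_i[\nabla f_i(x_i,t)-\nabla f_i(\hat y,t)]^T(x_i-\hat y)=O\Big(d+\Big\|\sum_i\nabla f_i(x_i,t)\Big\|\Big)\to0.$$
Hence $y^*-\hat y\to0$. Within the present class, the theorem of [9] therefore covers only problems whose constraints could be deleted without changing the target asymptotically. Theorems 1–3 have no such restriction.

## IV. Examples

The examples are worked out analytically. Points of the plane are written $y=(\xi,\zeta)$.

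**Example 1 (the simulation in [9]).** Twelve agents have $f_i=\frac12(\xi+i\sin t)^2+\frac32(\zeta-i\cos t)^2$. Six share the constraint $\zeta-\xi-\cos t\le0$, and six share $\zeta-t\le0$. The unconstrained minimizer violates the first constraint by $5.5$ at every multiple of $2\pi$. By Remark 2, the theorem of [9] does not cover this problem.

Assumptions 1–3 hold with $y_s=(2,-1)$. Assumption 4 holds because $(-1,1)$ and $(0,1)$ are independent. Theorem 3(ii) therefore proves exponential tracking for every large constant gain.

**Example 2 (every constant gain fails).** Take (11) with $n=2$, $b(t)=\sin t$ and $\beta_{12}\equiv\beta$. This problem satisfies Assumptions 1–6 of [9], and $y^*=|\sin t|$ is Lipschitz. Inequality (10) holds with $t_k=2\pi k$ and $\tau=\min\{1,1/\beta\}$. Hence $e_\infty\ge\sin(\tau/2)>0$ for every $\beta$. The cause is that the active constraint passes from one agent to the other, so the optimal multipliers jump, whereas (5) limits the speed of the $z_i$.

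**Example 3 (sharpness in Theorem 3).** Let $n=m=2$, let $\kappa$ be constant, and let $\beta_{12}\equiv\beta\ge1$. With $\varepsilon=(2\pi\beta)^{-1/2}$, take
$$f_1=f_2=\tfrac12\xi^2+\tfrac12(\zeta+1)^2,$$
$$g_{11}=\varepsilon\xi-\varepsilon^2\sin(t/\varepsilon^2)-\zeta,\qquad g_{21}=-\varepsilon\xi+\varepsilon^2\sin(t/\varepsilon^2)-\zeta.$$
Assumptions 1–3 hold with $y_s=(0,2)$ and with constants independent of $\beta$. If both agents start at $y_s$, the constants $C$ and $\beta_0$ of Theorem 3(i) are therefore independent of $\beta$ too. The optimality conditions give $y^*=(\varepsilon\sin(t/\varepsilon^2),0)$, with multipliers $1\mp\sin(t/\varepsilon^2)$.

Write $x_i=(\xi_i,\zeta_i)$. Let $p_1$ be the first entry of $p$, and let $v$ be the second entry of $z_1-z_2$. By (3),
$$p_1+\varepsilon v=\xi_1+\xi_2+\varepsilon(\zeta_1-\zeta_2).$$
By (5), each entry of $\kappa z_i$ has magnitude at most $\beta+o(1)$, so $|\dot v|\le4\beta+o(1)$. Also $p_1\to0$. Between consecutive extrema of the sine, the left side thus changes by at most $4\beta\pi\varepsilon^3+o(1)=2\varepsilon+o(1)$.

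The right side lies within $2(1+\varepsilon)e(t)$ of $2\varepsilon\sin(t/\varepsilon^2)$, which changes by $4\varepsilon$. Hence
$$e_\infty\ge\frac{\varepsilon}{2(1+\varepsilon)}\ge\frac1{8\sqrt\beta}.$$

**Example 4 (one link at a time).** Let $n\ge3$, and number the links of a spanning tree $0,\dots,n-2$. At time $t$, switch on only link $\lfloor t^2\rfloor\bmod(n-1)$, with a locally bounded gain that tends to infinity arbitrarily slowly. The graph is never connected. However, the fraction of $[t,t+\tau]$ occupied by each link tends to $1/(n-1)$. So (1) holds, and Theorem 1 gives zero error for $\kappa\ge\kappa_0$.

## V. Conclusions

Under a uniform Slater condition and a large enough gradient gain, the sliding-mode log-barrier controller tracks every problem exactly if and only if its link gains satisfy the cut condition. For bounded constraint sets, the connectivity that this requires is necessary for every deterministic causal algorithm. On connected graphs, a constant gain leaves a worst-case error of order $\beta^{-1/2}$, and uniform independence of the distinct active constraints removes that error.

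The thresholds in Theorems 1 and 3 depend on the problem and on the initial state. We do not claim that the exponent $\gamma/2$ in Theorem 1(i) is optimal. Directed links and equality constraints are not treated.

## Appendix I. Proof of Lemma 1

Time arguments are suppressed in the appendices when they are clear. Let $y\in D_i(t)$. Convexity gives $\nabla g_{ij}(y)^T(y-y_s)\ge g_{ij}(y)+\delta$. Strong convexity and the bound on $\nabla f_i(y_s)$ give $\nabla f_i(y)^T(y-y_s)\ge\frac\mu2\|y-y_s\|^2-C$. Since $\lambda_{ij}(y)g_{ij}(y)\ge-1/a_1$,
$$\nabla L_i(y)^T(y-y_s)\ge\frac\mu2\|y-y_s\|^2+\delta\sum_j\lambda_{ij}(y)-C.\tag{12}$$

The closed loop is measurable and locally bounded on $\Omega=\{(x,t):x_i\in D_i(t)\text{ for all }i\}$, so local solutions exist. In (2), replace each $\operatorname{sgn}(x_i-x_j)$ by an arbitrary $s_{ij}=-s_{ji}\in\operatorname{SGN}(x_i-x_j)$. The resulting set-valued map has compact convex values and is upper semicontinuous in $x$, so it contains the Filippov set. Substitution in $\dot z_i=\nabla^2L_i\,\dot x_i+\partial_t\nabla L_i$ gives (5), and summation gives $\dot p=-\kappa p$.

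By (5), $z_i$ is bounded on bounded time intervals. By (12), so are $x_i$ and $\lambda_{ij}$. On such intervals the solution therefore stays in a compact subset of $\Omega$, and it extends to $[0,\infty)$. ∎

## Appendix II. Proof of Lemma 2

(a) Sum (12) over $i$ at $y=\tilde y$. The left side is $p^T(\tilde y-y_s)$, and $\|p\|\le\|p(0)\|$. This bounds $\tilde y$ and $\tilde\lambda_{ij}$, and then (3) bounds $\tilde z_i$.

Strong convexity and $F(y^*)\le F(y_s)$ bound $y^*$. By Slater's condition, there are multipliers $\nu_{ij}\ge0$ with $\nabla F(y^*)=-\sum\nu_{ij}\nabla g_{ij}(y^*)$ and $\nu_{ij}g_{ij}(y^*)=0$. They satisfy $\delta\sum\nu_{ij}\le\nabla F(y^*)^T(y_s-y^*)\le C$.

Since $\nabla F(\tilde y)=p-\sum\tilde\lambda_{ij}\nabla g_{ij}(\tilde y)$, convexity gives
$$n\mu\|\tilde y-y^*\|^2\le p^T(\tilde y-y^*)+\sum_{i,j}(\tilde\lambda_{ij}-\nu_{ij})[g_{ij}(y^*)-g_{ij}(\tilde y)].$$
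Here $\tilde\lambda_{ij}g_{ij}(y^*)\le0$, $-\tilde\lambda_{ij}g_{ij}(\tilde y)\le1/\rho$ and $g_{ij}(\tilde y)<1/\rho$. So the last sum is at most $C/\rho$, which proves (a).

(b) Enlarge $M$ so that $\|\tilde y\|\le M$. For $\|y\|\le M$, Assumption 3 gives $|g_{ij}(y,t)|\le C_M(1+t)$. As $\rho$ grows exponentially, every such $y\in D_i(t)$ satisfies
$$-\rho^{-1}\log\lambda_{ij}(y)\le\rho^{-1}\log\big(1+C_M\rho(1+t)\big)\le C_M.\tag{13}$$
The bound on $\partial_t\nabla f_i$ controls differences of $\partial_tf_i$, and $\lambda-1-\log\lambda\ge0$. So (4) and (13) give, for $y,y'\in D_i(t)$ of norm at most $M$,
$$|\partial_tL_i(y)-\partial_tL_i(y')|\le C_M\Big(1+\sum_j\lambda_{ij}(y)+\sum_j\lambda_{ij}(y')\Big).\tag{14}$$

Now sum (12) at $y=x_i$ and use the definition of $W$:
$$\delta\sum_{i,j}\lambda_{ij}\le C+W+\sum_i[L_i(x_i)-L_i(\tilde y)]+p^T(\tilde y-y_s)\le C_M+W+\frac1\rho\sum_{i,j}\log\lambda_{ij}.$$
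The second step uses (13) at $\tilde y$. Since $\rho\ge a_1$, we have $\rho^{-1}\log\lambda\le\delta\lambda/2+C$. Hence $\lambda_{ij}\le C_M(1+W)$. The bounds on $z_i$ and $R$ follow from (3) and (14). ∎

## Appendix III. Proof of Lemma 3

The lower bound in (6) is strong convexity. For the upper bound, convexity and $\sum_i(z_i-\tilde z_i)=0$ give
$$W\le\sum_i(z_i-\tilde z_i)^T(x_i-\tilde y)=\sum_i(z_i-\tilde z_i)^T(x_i-x_1).$$

When $W$ is differentiated, the terms in $\dot x_i$ cancel. The terms in $\dot{\tilde y}$ add up to $\sum_i(\tilde z_i-z_i)^T\dot{\tilde y}=0$. Hence
$$\dot W=\sum_i\dot z_i^T(x_i-\tilde y)+R.$$
Insert (5) and use $s_{ij}=-s_{ji}$ and $s_{ij}^T(x_i-x_j)=\|x_i-x_j\|_1$. This gives the equality in (7). Finally, by strong convexity and Lemma 2(a),
$$\sum_iz_i^T(x_i-\tilde y)=W+\sum_i[L_i(x_i)-L_i(\tilde y)]\ge W-\frac1{2\mu}\sum_i\|\tilde z_i\|^2\ge W-C_1.\qquad∎$$

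## Appendix IV. Proof of Lemma 4

The bounds (9) hold at all times. Fix one window $[a,a']=[t_k,t_{k+1}]$, and put
$$h=\int_a^{a'}(1+\kappa)+\frac1{\rho(a)},\qquad\eta=h+\int_a^{a'}Q.$$
Steps 1–3 prove that
$$d(a)\le C\eta^\gamma.\tag{15}$$
Since $d$ is bounded, we may assume that $\eta\le\eta_0$, where $\eta_0<1$ is a small constant. Suppose, for a contradiction, that $d(a)>n\eta^\gamma$.

*Step 1: the agents form well-separated clusters.* For $l=1,\dots,n$, join $i$ and $j$ when $\|x_i(a)-x_j(a)\|\le\eta^{3^{-l}}$. The partition into connected components becomes coarser as $l$ grows. It always has at least two classes, because $d(a)>n\eta^\gamma$. There are $n$ levels and only $n-1$ possible numbers of classes, so two consecutive levels $l$ and $l+1$ give the same partition.

Call its classes clusters, and put $r=\eta^{3^{-(l+1)}}$. At time $a$, each cluster has diameter at most $nr^3$, and agents in different clusters are more than $r$ apart. Moreover,
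$$h\le\eta\le r^9,\qquad r\le\eta_0^\gamma.$$

*Step 2: some agent must move by $r/4$.* Let $a''$ be the largest time in $[a,a']$ such that $\|x_i(t)-x_i(a)\|\le r/4$ for all $i$ and all $t\in[a,a'']$. On $[a,a'']$, each cluster $S$ satisfies $Q\ge\beta_Sr/2$. Thus, for small $\eta_0$,
$$\int_a^{a''}\beta_S\le2\eta/r\le2r^8<1.$$
The whole window carries at least one unit of gain across $S$. So $a''<a'$, and some agent $i_0$ has $\|x_{i_0}(a'')-x_{i_0}(a)\|=r/4$.

Write $\Delta z_i=z_i(a'')-z_i(a)$. Summing (5) over a cluster gives
$$\Big\|\sum_{i\in S}\Delta z_i\Big\|\le Ch+\sqrt m\int_a^{a''}\beta_S\le Cr^8.\tag{16}$$

*Step 3: no agent can move that far.* The point $x_i(a)$ may leave the moving set $D_i(t)$, so we first pull it toward the Slater point. Let $w_i=(1-\theta)x_i(a)+\theta y_s(a)$ with $\theta\in[0,1]$. For $t\in[a,a']$,
$$g_{ij}(w_i,t)\le1/\rho(a)-\theta\delta+C(a'-a).$$
Take $\theta=C_3h$, with $C_3$ so large that the right side is nonpositive. For small $\eta_0$, indeed $\theta\le1$. Then $w_i\in D_i(t)$ and $\lambda_{ij}(w_i,t)\le1$ throughout the window, and $\|w_i-x_i(a)\|\le Ch$. Define
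$$G(t)=\sum_i\big[L_i(w_i,t)-L_i(x_i,t)-z_i^T(w_i-x_i)\big]\ge\frac\mu2\sum_i\|x_i(t)-w_i\|^2.$$
By convexity,
$$G(a)\le\sum_i[\nabla L_i(w_i,a)-z_i(a)]^T[w_i-x_i(a)]\le Ch.$$
Differentiate $G$ as in Appendix III and use (14). This gives
$$\dot G\le\sum_i\dot z_i^T(x_i-w_i)+C=-Q-\kappa\sum_iz_i^Tx_i-\sum_iw_i^T\dot z_i+C.$$
Since $Q\ge0$, integration yields
$$G(a'')\le Ch-\sum_iw_i^T\Delta z_i.$$
The vectors $w_i$ and $\Delta z_i$ are bounded, however large the gains inside the clusters are. Within a cluster, the $w_i$ differ by at most $nr^3$. Together with (16), this gives $G(a'')\le Cr^3$.

On the other hand, $\|x_{i_0}(a'')-w_{i_0}\|\ge r/4-Ch\ge r/8$, so $G(a'')\ge\mu r^2/128$. These two bounds are incompatible for small $\eta_0$. This proves (15).

*Step 4: iteration.* By (7) and (9), $\dot W\le-Q+C(1+\kappa)$. Thus $\eta\le W(a)-W(a')+Ch$, and $W\le W(a)+Ch$ on the window. By (9) and (15), $W(a)\le C\eta^\gamma$. Writing $h_k$ for the value of $h$ on the $k$th window, we obtain
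$$W(t_{k+1})\le W(t_k)-W(t_k)^{1/\gamma}/C_4+C_4h_k.$$

Let $\bar h=\limsup h_k$, which equals $\limsup\int_{t_k}^{t_{k+1}}(1+\kappa)$. If $\bar h\ge1$, the lemma follows from $W\le\bar W$. Otherwise take $H\in(\bar h,1)$, and let $k$ be large enough that $h_k\le H$ from then on.

If $W(t_k)>(2C_4^2H)^\gamma$, the next value $W(t_{k+1})$ is smaller by at least $C_4H$. In every case it is larger by at most $C_4H$. So eventually $W(t_k)\le(2C_4^2H)^\gamma+C_4H$. Including the times inside the windows gives $\limsup W\le CH^\gamma$. Let $H\downarrow\bar h$. ∎

## Appendix V. Proof of Lemma 5

Choose $r_1$ so small that two properties hold at all points within $r_1$ of $y^*(t)$. First, $g^k\le-\sigma/2$ for $k\notin J(t)$. Second, the inequality in Assumption 4 holds there with $\sigma/2$ in place of $\sigma$.

Let $X=\max_i\|x_i-\tilde y\|$. Let $\Lambda_k$ and $\tilde\Lambda_k$ be the sums of $\lambda_{ij}$ and of $\tilde\lambda_{ij}$ over all pairs $(i,j)$ with $g_{ij}=g^k$. These sums are bounded, by (9) and Lemma 2(a).

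*Step 1: the multipliers.* We have
$$\lambda_{ij}-\tilde\lambda_{ij}=\rho\lambda_{ij}\tilde\lambda_{ij}\,[g_{ij}(x_i)-g_{ij}(\tilde y)].$$
This is always $O(\rho X)$, so $\|z_i-\tilde z_i\|\le C\rho X$. If $g_{ij}=g^k$ with $k\notin J(t)$, then $\rho\lambda_{ij}\le2/\sigma$, and the difference is $O(X)$. By (3),
$$0=\sum_i(z_i-\tilde z_i)=\sum_k(\Lambda_k-\tilde\Lambda_k)\nabla g^k(\tilde y)+O(X).$$
Independence of the gradients indexed by $J(t)$ now gives
$$|\Lambda_k-\tilde\Lambda_k|\le CX\quad\text{for all }k.\tag{17}$$

*Step 2: the term $R$.* The derivative of $-\rho^{-1}\log(1-\rho g)$ with respect to $g$ is $1/(1-\rho g)$. Between $g_{ij}(x_i)$ and $g_{ij}(\tilde y)$, it is at most $\max\{\lambda_{ij},\tilde\lambda_{ij}\}$. Hence $\rho^{-1}|\log\lambda_{ij}-\log\tilde\lambda_{ij}|\le CX$. By (4) and (17),
$$R=\sum_k(\tilde\Lambda_k-\Lambda_k)\big[\partial_tg^k(\tilde y)+a_2/\rho\big]+O(X)=O(X).$$

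*Step 3: the bound $X\le Cd$.* Number the agents so that $\|x_1-\tilde y\|=X$. Then
$$p=\nabla F(x_1)+\sum_k\Lambda_k\nabla g^k(x_1)+O(d),\qquad p=\nabla F(\tilde y)+\sum_k\tilde\Lambda_k\nabla g^k(\tilde y).$$
Subtract these equations and take the inner product with $x_1-\tilde y$. With $\Delta_k=g^k(x_1)-g^k(\tilde y)$, convexity gives
$$n\mu X^2+\sum_k(\Lambda_k-\tilde\Lambda_k)\Delta_k\le CdX.$$

If $\Lambda_k>\tilde\Lambda_k$, some agent $i$ holding $g^k$ has $g^k(x_i)>g^k(\tilde y)$, and so $\Delta_k\ge-Cd$. Likewise, $\Lambda_k<\tilde\Lambda_k$ implies $\Delta_k\le Cd$. By (17), every term of the sum is therefore at least $-CdX$. Hence $X\le Cd$.

Step 2 now gives $|R|\le Cd$. Finally, (6) and Step 1 give $W\le C\rho Xd\le C\rho d^2$. ∎
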